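# Counting the Eigenvalues of Rational Functions of Sample Covariance Matrices: A Local Law without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a matrix built from independent $p\times p$ sample covariance matrices and deterministic matrices by a bounded number of sums, products and inversions. Such matrices govern the risk of estimators that combine data from several populations. Free probability predicts their spectra. Near the scale of individual eigenvalues, however, the prediction has been justified only for special expressions, or under stability conditions that must be checked case by case.

We show that no such condition is needed for counting eigenvalues. Suppose that the samples are independent and that quadratic forms in the whitened samples have variance of Gaussian order, as holds for independent entries with bounded fourth moments. Take any expression that is defined and self-adjoint both at the sample and in the free model. With high probability, its number of eigenvalues in every interval is within $O(\log^3p)$ of the prediction. The bound is uniform in the population covariances, the deterministic matrices and the sample sizes, and it is optimal up to the power of the logarithm.

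The result determines the singular value distribution of shifted Fisher matrices, which Yang, Zhang, Wu, Ré and Su left open in their study of transfer learning. The same bound holds for every self-adjoint polynomial in independent Wigner matrices with bounded fourth moments. The main ingredient is a variational choice of a matrix-valued spectral parameter at which the Dyson equation is automatically stable.

## 1 Introduction

Given sample covariance matrices from several populations, how accurately can one predict the spectrum of a matrix assembled from them? For a single sample covariance matrix, the answer is given by *local laws*, which count eigenvalues up to an error that is smaller than any power of the dimension. For a general combination of two or more matrices, free probability still supplies a candidate answer, but much less is known about its accuracy.

The obstacle is stability. The usual proof of a local law shows that the resolvent nearly solves a self-consistent equation, called the Dyson equation, and then inverts the derivative of that equation. For a general expression the equation is matrix-valued and degenerate, and its derivative need not have a bounded inverse. The general local law of Erdős, Krüger and Nemish (2020) therefore takes stability as a hypothesis.

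This paper proves an averaged local law that has no stability hypothesis. It covers all rational expressions and all parts of the spectrum.

### 1.1 Setup and motivating examples

Let $S_j=\sum_{i=1}^{n_j}x_{ji}x_{ji}^*$ be the unnormalized sample covariance matrix of dataset $j$, whose population covariance is $\Sigma_j$. Yang et al. (2021) study transfer from dataset one to dataset two in linear regression. For a fixed ratio $a$ of the two output weights, the bias and variance of their hard parameter sharing estimator are governed by

$$\mathcal B=S_1(a^2S_1+S_2)^{-1}\Sigma_2(a^2S_1+S_2)^{-1}S_1,\qquad \mathcal V=\Sigma_2^{1/2}(a^2S_1+S_2)^{-1}\Sigma_2^{1/2}.\tag{1.1}$$

The bias leads them to two questions about random matrices.

First, their Remark 3.8 asks for the singular value distribution of the shifted Fisher matrix

$$F=S_1^{-1}S_2+a^2I.\tag{1.2}$$

The eigenvalues of $F$ are classical. Since $F$ is not normal, they do not determine its singular values.

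Second, their Section 3.2 proposes to treat non-Gaussian covariates through the local law for polynomials, and leaves open whether its regularity conditions hold.

### 1.2 Summary of results

**Main results.** We assume that the samples are independent and that quadratic forms in the whitened samples satisfy a variance bound (Assumption 2.1).

- Theorem 3.1 concerns Hermitian block matrices that are linear in the whitened sample covariance matrices, with a bounded number of blocks and an arbitrary deterministic part. With probability $1-p^{-D}$, the eigenvalue counting function is uniformly within $C\log^3p$ of its free counterpart.
- Theorem 3.2 gives the same bound for every rational expression of bounded length that is defined and self-adjoint in both models. Eigenvalue rigidity and an averaged local law on the whole upper half-plane follow (Corollary 3.3).

The constant $C$ does not depend on any norm, condition number or sample size.

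**Consequences under distribution shift.** Corollary 3.4 gives the singular value distribution of (1.2) under arbitrary covariate shift, when $S_1$ is invertible, with error $O(p^{-1}\log^3p)$. This answers the first question. Corollary 3.5 gives the spectra of the matrices (1.1). For eigenvalue counts and traces, the conditions in the second question are thus unnecessary.

**Extension to Wigner matrices.** Theorem 4.1 proves the same bound for expressions with scalar coefficients in Wigner matrices with bounded fourth moments. For Gaussian Wigner matrices, arbitrary deterministic matrices are allowed as well.

All of these results concern eigenvalues. We do not prove entrywise or anisotropic resolvent estimates, and we do not exclude $O(\log^3p)$ outliers.

### 1.3 Related work

**Local laws for particular models.** Sharp local laws for one sample covariance matrix were proved by Bloemendal et al. (2014) and, for general population covariances under regularity conditions, by Knowles and Yin (2017). Fan et al. (2026) and Ma and Misiakiewicz (2026) allow dependent coordinates. Götze, Naumov and Tikhomirov (2020) prove the local semicircle law under a fourth moment condition. Bao, Erdős and Schnelli (2017) treat free addition. The closest precedent for a bound that is uniform in the deterministic part is the rigidity theorem of Huang and Landon (2019) for Dyson Brownian motion with general initial data. It corresponds to a single block and Gaussian noise.

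**General polynomials and rational functions.** Global limits are known for very general rational expressions (Collins et al., 2024). Nonasymptotic comparisons with the free model (Haagerup and Thorbjørnsen, 2005; Bandeira, Boedihardjo and van Handel, 2023) need no stability condition, but they do not reach the eigenvalue spacing. For polynomials in GUE matrices, Banna and Mai (2020) bound the Kolmogorov distance of the mean spectral distribution from its limit by a small negative power of $p$ that depends on the degree. Our bound is $O(p^{-1}\log^3p)$ in every degree.

At the optimal scale, Anderson (2015) treats the anticommutator, and Fronk, Krüger and Nemish (2024) treat the edges of quadratic polynomials. Erdős, Krüger and Nemish (2020) prove a bulk local law for polynomials in Wigner matrices, provided that the solution of the Dyson equation and the inverse of its stability operator are bounded. They verify this for quadratic forms and symmetrized products. Their conclusions include entrywise estimates, which ours do not.

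**Transfer learning.** Yang et al. (2021) compute the variance under covariate shift, and the bias in special cases. Kovačević et al. (2026) obtain deterministic equivalents for the risk of weighted ridge regression with several sources. Our contribution here is the full spectrum of the matrices involved.

**Origins of the method.** Several of our tools are known.

- Linearization is standard (Haagerup and Thorbjørnsen, 2005; Helton, Mai and Speicher, 2018).
- Following the resolvent along characteristics is the method of Huang and Landon (2019), von Soosten and Warzel (2019), and Erdős, Henheik and Riabov (2025), among others.
- Moving the spectral parameter after each rank-one update resembles the barrier argument of Batson, Spielman and Srivastava (2012).
- Contraction in the matrix upper half-plane was used to solve Dyson equations by Helton, Rashid Far and Speicher (2007).
- Our variational problem is modeled on capacity in operator scaling (Gurvits, 2004).

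The new step is to combine these tools with Sylvester's law of inertia, which leaves the imaginary part of the spectral parameter free to be chosen.

### 1.4 Organization

Section 2 defines the data model and its free counterpart. Section 3 states the main results and applies them to distribution shift. Section 4 treats Wigner matrices, and Section 5 concludes. Appendix A proves the estimate for block matrices on which all the results rest.

## 2 Preliminaries

We write $\mathbb M_k$ for the complex $k\times k$ matrices, $\operatorname{Im}Z=(Z-Z^*)/2\mathrm i$, and $\mathbb H_k=\{Z\in\mathbb M_k:\operatorname{Im}Z\succ0\}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The traces on $\mathbb M_k$ and on $\mathbb M_k\otimes\mathbb M_p$ are $\operatorname{tr}$ and $\operatorname{Tr}$, and $\operatorname{Tr}_p$ is the partial trace over the second factor. None of these is normalized. We identify a small matrix $Z$ with $Z\otimes I$. Throughout, $p\ge2$.

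### 2.1 Data model

**Assumption 2.1.** The vectors $z_{ji}\in\mathbb C^p$, for $j\le t$ and $i\le n_j$, are independent. Each of them satisfies

$$\mathbb E\,zz^*=I,\qquad \mathbb E\,|z^*Tz-\operatorname{Tr}T|^2\le\kappa\|T\|_2^2\quad\text{for all }T\in\mathbb M_p.\tag{2.1}$$

If the coordinates of $z$ are independent and centered, with unit variance and fourth moments at most $\mu_4$, then (2.1) holds with $\kappa=\mu_4+2$. This includes the model of Yang et al. (2021). For deterministic $\Sigma_j\succeq0$, set

$$W_j=\sum_{i=1}^{n_j}z_{ji}z_{ji}^*,\qquad S_j=\Sigma_j^{1/2}W_j\Sigma_j^{1/2}.$$

A *rational expression of length $\ell$* is a formula built from the $W_j$ and deterministic elements of $\mathbb M_p$ by addition, multiplication and inversion, with $\ell$ matrices and operations in total. It is *defined* when all of its inverses exist.

### 2.2 The free model

Let $(\mathcal A,\tau)$ be the tracial von Neumann algebra freely generated by $\mathbb M_p$ and positive elements $w_1,\dots,w_t$, where the $q$-th free cumulant of $w_j$ is $n_jp^{q-1}$. Equivalently, $w_j/p$ has the Marchenko–Pastur (free Poisson) law with rate $n_j/p$. We extend $\operatorname{Tr}$ and $\operatorname{Tr}_p$ to $\mathbb M_k\otimes\mathcal A$ by using $p\tau$ on the second factor.

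For an expression $R$, let $R^{\rm fr}$ be obtained by substituting $w_j$ for $W_j$. Inverses are taken in the $*$-algebra of operators affiliated with $\mathcal A$, in which every element with trivial kernel is invertible. The model is defined at each finite $p$, so the deterministic matrices need not have a limit.

The following standard fact makes the free model computable.

**Lemma 2.2 (Dyson equation).** *Let $A\in\mathbb M_k\otimes\mathbb M_p$ and $K_j\in\mathbb M_k$ be Hermitian, and let $Z\in\mathbb H_k$. The conditional expectation $\mathbf M$ of $(A+\sum_jK_j\otimes S_j^{\rm fr}-Z)^{-1}$ onto $\mathbb M_k\otimes\mathbb M_p$ is the unique solution with $\operatorname{Im}\mathbf M\succ0$ of*

$$\mathbf M=\Big(A-Z+\sum_jn_jK_j(I+M^{(j)}K_j)^{-1}\otimes\Sigma_j\Big)^{-1},\qquad M^{(j)}=\operatorname{Tr}_p\big((I\otimes\Sigma_j)\mathbf M\big).\tag{2.2}$$

*Proof.* The $w_j$ are free with amalgamation over $\mathbb M_p$. The $\mathbb M_p$-valued cumulant of $(w_jb_1,\dots,w_jb_{q-1},w_j)$ is $n_j\prod_l\operatorname{Tr}b_l$ (Nica, Shlyakhtenko and Speicher, 2002). Hence $K_j\otimes S_j^{\rm fr}$ has $R$-transform

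$$\mathbf B\mapsto n_jK_j\big(I-\operatorname{Tr}_p((I\otimes\Sigma_j)\mathbf B)K_j\big)^{-1}\otimes\Sigma_j.$$

Additivity of $R$-transforms (Mingo and Speicher, 2017) gives (2.2) when $\|Z^{-1}\|$ is small. Analytic continuation extends it to $\mathbb H_k$.

For uniqueness, take two distinct solutions. Put $\Omega=-\mathbf M^{-1}$ and $m_j=-K_j(I+M^{(j)}K_j)^{-1}$, and use primes for the second solution. Let $c>0$ be the largest number such that the block matrix

$$\begin{pmatrix}\operatorname{Im}\Omega&c(\Omega-\Omega')\\c(\Omega-\Omega')^*&\operatorname{Im}\Omega'\end{pmatrix}$$

is positive semidefinite. Conjugate it by $\operatorname{diag}(\mathbf M,\mathbf M'^*)$, apply $\operatorname{Tr}_p((I\otimes\Sigma_j)\,\cdot\,)$, conjugate by $\operatorname{diag}(m_j,m_j'^*)$, tensor with $n_j\Sigma_j$, and sum over $j$. Each operation preserves positivity. By the resolvent identity and (2.2), the result is the same block matrix with $\operatorname{Im}Z$ subtracted from both diagonal blocks. This contradicts the maximality of $c$. □

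### 2.3 Counting functions and inertia

For self-adjoint $H$ and $H'$ in either model, define

$$N_+(H)=\operatorname{Tr}\mathbf 1_{(0,\infty)}(H),\qquad d(H,H')=\sup_{E\in\mathbb R}|N_+(H-E)-N_+(H'-E)|.$$

Thus $d$ is the Kolmogorov distance, measured in numbers of eigenvalues.

We use two standard facts. The first is Sylvester's law of inertia: $N_+(T^*HT)=N_+(H)$ for invertible $T$. It holds in both models, because $T^*HT\preceq T^*H_+T$ and the right side has rank at most $N_+(H)$. The reverse inequality follows by using $T^{-1}$. In particular, for invertible self-adjoint $Q$,

$$N_+\begin{pmatrix}H&T^*\\T&Q\end{pmatrix}=N_+(Q)+N_+(H-T^*Q^{-1}T).\tag{2.3}$$

The second is the quantile argument from the Glivenko–Cantelli theorem. Suppose that both spectral measures have total mass $q$. To bound $d(H,H^{\rm fr})$ up to an additive $1$, it suffices to compare $N_+(\pm(H-E))$ with $N_+(\pm(H^{\rm fr}-E))$ at the $q-1$ deterministic quantiles $E$ of $H^{\rm fr}$.

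## 3 Precise spectral estimates under distribution shift

### 3.1 Linear pencils and rational functions

We begin with block matrices that are linear in the $W_j$, which are called pencils.

**Theorem 3.1 (Eigenvalue counts for pencils).** *Under Assumption 2.1, let*

$$L=A+\sum_{j=1}^tK_j\otimes W_j,$$

*where $A\in\mathbb M_k\otimes\mathbb M_p$ and $K_j\in\mathbb M_k$ are deterministic and Hermitian. For every $D>0$ there is a constant $C=C(k,\kappa,D)$ such that, with probability at least $1-p^{-D}$,*

$$d(L,L^{\rm fr})\le C\log^3p.$$

We describe the idea here and give the proof in Appendix A. By Sylvester's law, $N_+(L)$ can be estimated from the resolvent and the determinant of $L-\mathrm iY$, for any positive definite $Y\in\mathbb M_k$. Let $M$ be the partial trace of the free resolvent at $\mathrm iY$. The matrix $Y^{1/2}(\operatorname{Im}M)Y^{1/2}$ measures how many eigenvalues the resolvent sees in each direction of $\mathbb C^k$. A variational argument produces a $Y$ for which all eigenvalues of this matrix are of order $\log^3p$.

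The upper bound on these eigenvalues limits the error caused by smoothing. The lower bound provides stability. When the samples are revealed one at a time, errors already made are propagated by maps that are almost contractions. The new errors are bounded, and their variances sum to $O(\log p)$.

**Theorem 3.2 (Eigenvalue counts for rational functions).** *Under Assumption 2.1, let $R$ be a rational expression of length at most $\ell$ such that $R^{\rm fr}$ is defined and self-adjoint. For every $D>0$ there is a constant $C=C(\ell,\kappa,D)$ such that*

$$\mathbb P\big(R\text{ is defined and Hermitian, and }d(R,R^{\rm fr})>C\log^3p\big)\le p^{-D}.$$

*Proof.* We recall the usual representation $R=uQ^{-1}v$. Here $u$ and $v$ are a scalar row and column, and $Q=A_0+\sum_jC_j\otimes W_j$ has at most $2\ell$ block rows.

For a single matrix $x$, take $Q=\left(\begin{smallmatrix}1&-x\\0&1\end{smallmatrix}\right)$, $u=(1,0)$ and $v=(0,1)^\top$. For a sum, a product and an inverse, take respectively

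$$\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix},\qquad\begin{pmatrix}Q_1&-v_1u_2\\0&Q_2\end{pmatrix},\qquad\begin{pmatrix}Q_1&v_1\\u_1&0\end{pmatrix}.$$

The corresponding rows are $(u_1,u_2)$, $(u_1,0)$ and $(0,-1)$, and the columns are $(v_1;v_2)$, $(0;v_2)$ and $(0;1)$. By induction, in either model, $Q$ is invertible and $R=uQ^{-1}v$ whenever $R$ is defined.

Now put

$$\widetilde Q=\begin{pmatrix}0&Q\\Q^*&0\end{pmatrix},\qquad c=\frac1{\sqrt2}\begin{pmatrix}v\\u^*\end{pmatrix},\qquad L_E=\begin{pmatrix}E&c^*\\c&\widetilde Q\end{pmatrix}.$$

Then $c^*\widetilde Q^{-1}c=(R+R^*)/2=R$. By (2.3), in both models,

$$N_+(\pm(E-R))=N_+(\pm L_E)-N_+(\pm\widetilde Q).$$

Apply Theorem 3.1 to $\pm\widetilde Q$, and to $\pm L_E$ at the $p-1$ quantiles of $R^{\rm fr}$. A union bound, with a larger value of $D$, completes the proof. □

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $R$. For integers $i$, let $\gamma_i=\inf\{E:N_+(R^{\rm fr}-E)<i\}\in[-\infty,\infty]$ be their predicted locations.

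**Corollary 3.3 (Rigidity and local law).** *In the setting of Theorem 3.2, let $J=\lceil C\log^3p\rceil$. Outside an event of probability $p^{-D}$, whenever $R$ is defined and Hermitian,*

$$\gamma_{i+J}\le\lambda_i\le\gamma_{i-J},\qquad\Big|\frac1p\operatorname{Tr}(R-z)^{-1}-\tau\big((R^{\rm fr}-z)^{-1}\big)\Big|\le\frac{\pi J}{p\operatorname{Im}z},$$

*simultaneously for all $1\le i\le p$ and all $z$ with $\operatorname{Im}z>0$.*

*Proof.* The first claim restates $d(R,R^{\rm fr})\le J$. For the second, integrate by parts and use $\int|x-z|^{-2}\,dx=\pi/\operatorname{Im}z$. □

### 3.2 Singular values of shifted Fisher matrices

For $x>0$, define

$$A=\begin{pmatrix}0&0&0\\0&-1&0\\0&0&1\end{pmatrix},\qquad K_1=\begin{pmatrix}0&a^2&x\\a^2&0&0\\x&0&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$

Let $\mathbf M_x(\eta)$ solve (2.2) with these matrices and $Z=\mathrm i\eta I$. This is a closed system for the two $3\times3$ matrices $M^{(1)}$ and $M^{(2)}$.

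**Corollary 3.4 (Shifted Fisher matrices).** *Under Assumption 2.1, suppose that $\Sigma_1\succ0$ and $n_1\ge p$, and fix $a\in\mathbb R$. There is a probability measure $\nu$ on $[0,\infty)$ determined by*

$$\nu((x,\infty))+\tfrac12\nu(\{x\})=\frac12+\frac1{\pi p}\int_0^\infty\operatorname{Re}\operatorname{Tr}\mathbf M_x(\eta)\,d\eta,\qquad x>0.\tag{3.1}$$

*Outside an event of probability $p^{-D}$, whenever $S_1$ is invertible, the singular values $\sigma_i(F)$ of the matrix (1.2) satisfy*

$$\sup_{x>0}\Big|\frac1p\#\{i:\sigma_i(F)>x\}-\nu((x,\infty))\Big|\le\frac{C(\kappa,D)\log^3p}{p}.$$

*Proof.* Since $n_1\ge p$ and $\Sigma_1\succ0$, the element $S_1^{\rm fr}$ has trivial kernel. Let $\nu$ be the law of $(FF^*)^{1/2}$ in the free model. The bound is Theorem 3.2 applied to $FF^*$.

To identify $\nu$, put $T=a^2S_1+S_2$. Then $FF^*-x^2$ is congruent to $T^2-x^2S_1^2$. The latter is the Schur complement of the last two blocks in $L=A+K_1\otimes S_1+K_2\otimes S_2$. By (2.3),

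$$N_+(L^{\rm fr})-N_+(-L^{\rm fr})=p\,\nu((x,\infty))-p\,\nu([0,x)).$$

Since $\int_0^\infty y(y^2+\eta^2)^{-1}d\eta=\frac\pi2\operatorname{sign}y$, the left side equals $\frac2\pi\int_0^\infty\operatorname{Re}\operatorname{Tr}\mathbf M_x(\eta)\,d\eta$. This proves (3.1). □

When $\Sigma_1=\Sigma_2=I$, the measure $\nu$ depends only on $a$, $n_1/p$ and $n_2/p$.

### 3.3 Covariate and model shifts

**Corollary 3.5 (Spectra of the bias and variance).** *Under Assumption 2.1, suppose that $\Sigma_2\succ0$ and $n_2>p$, and fix $a\in\mathbb R$. Outside an event of probability $p^{-D}$, whenever $a^2S_1+S_2$ is invertible, each $R\in\{\mathcal B,\mathcal V\}$ satisfies*

$$d(R,R^{\rm fr})\le C\log^3p,\qquad|\operatorname{Tr}R-\operatorname{Tr}R^{\rm fr}|\le C\log^3p\cdot\max(\|R\|,\|R^{\rm fr}\|),$$

*where $C=C(\kappa,D)$.*

*Proof.* The element $S_2^{\rm fr}$ has a bounded inverse, so Theorem 3.2 applies. For the traces, use $\operatorname{Tr}R=\int_0^\infty N_+(R-E)\,dE$. □

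**Illustrative example.** Consider real data and the pooled least squares estimator, so that $a=1$. Let $\delta$ be the difference of the two regression vectors and $\sigma^2$ the noise variance. Given covariates with $S_2$ invertible, pooling beats least squares on the target data exactly when

$$\delta^\top\mathcal B\,\delta<\sigma^2\big(\operatorname{Tr}(\Sigma_2S_2^{-1})-\operatorname{Tr}\mathcal V\big).$$

The model shifts that give positive transfer therefore form a possibly degenerate ellipsoid. A random-effect model for $\delta$ sees only $\operatorname{Tr}\mathcal B$. Corollary 3.5 describes the shape of the ellipsoid, by locating each eigenvalue of $\mathcal B$ up to $O(\log^3p)$ positions in their ordering.

## 4 Extension to Wigner matrices

**Data model.** A *Wigner matrix* is a $p\times p$ Hermitian matrix whose entries on and above the diagonal are independent and centered. We require unit variance off the diagonal, and all fourth moments at most $\kappa$. In the free model, independent Wigner matrices $X_\gamma$ are replaced by free semicircular elements of variance $p$.

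For $L=A\otimes I+\sum_\gamma K_\gamma\otimes X_\gamma$ with Hermitian $A,K_\gamma\in\mathbb M_k$, the Dyson equation reads (Mingo and Speicher, 2017)

$$\operatorname{Tr}_p(L^{\rm fr}-Z)^{-1}=pm,\qquad m=\Big(A-Z-p\sum_\gamma K_\gamma mK_\gamma\Big)^{-1}.\tag{4.1}$$

**Theorem 4.1 (Eigenvalue counts for Wigner matrices).** *Theorems 3.1 and 3.2 and Corollary 3.3 remain true in each of the following settings.*

*(i) The random matrices are independent Wigner matrices, and every deterministic $p\times p$ matrix or block is a multiple of the identity.*

*(ii) The random matrices are the $W_j$ together with independent GOE or GUE matrices, and the deterministic matrices are arbitrary.*

*Proof.* It suffices to treat pencils, because the proofs of Theorem 3.2 and Corollary 3.3 then apply unchanged. Part (i) is proved in Appendix A.

For (ii), fix $p$, and let $W$ be formed from $n$ real or complex standard Gaussian vectors. As $n\to\infty$, the matrix $(W-nI)/\sqrt n$ converges in law to a GOE or GUE matrix. The free cumulants of $(w-n)/\sqrt n$ converge to those of a semicircular element of variance $p$.

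Substitute these approximations into the pencil and absorb the centering into $A$. Theorem 3.1 applies with a constant independent of $n$. The distance $d$ is lower semicontinuous under weak convergence of both spectral measures, since its supremum can be restricted to continuity points. A Skorokhod coupling and Fatou's lemma finish the proof. □

**Remark 4.2.** For a single GUE matrix $X$, the distance $d(X,X^{\rm fr})$ is of order $\log p$ (Claeys et al., 2021). The proof of (ii) preserves the error bound. Hence $\log^3p$ cannot be replaced by $o(\log p)$ in Theorem 3.1, 3.2 or 4.1.

## 5 Conclusions

Under a variance bound on quadratic forms, free probability counts the eigenvalues of self-adjoint rational expressions in independent sample covariance matrices up to a polylogarithmic error. The stability analysis that was previously carried out for each model is replaced by one choice of spectral parameter.

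We leave three questions open. The first is whether the exponent $3$ can be lowered to $1$. The second is whether Theorem 4.1(i) holds with arbitrary deterministic matrices. The third is which eigenvector estimates hold at this level of generality. Such estimates would give the bias for a fixed model shift.

## A Proof of Theorem 3.1 and Theorem 4.1(i)

We treat two cases together:

- **Case S:** $L=A+\sum_jK_j\otimes W_j$.
- **Case W:** $L=A\otimes I+\sum_\gamma K_\gamma\otimes X_\gamma$.

For $Z\in\mathbb H_k$, put $G(Z)=\operatorname{Tr}_p(L-Z)^{-1}$ and $M(Z)=\operatorname{Tr}_p(L^{\rm fr}-Z)^{-1}$. Constants depend only on $k$, $\kappa$ and $D$.

### A.1 Elementary facts

**Ward identity.** Let $h$ be invertible with $\operatorname{Im}h\succeq0$, and let $g=-h^{-1}$. Then

$$\operatorname{Im}g=g(\operatorname{Im}h)g^*=g^*(\operatorname{Im}h)g,\qquad\big\|(\operatorname{Im}h)^{1/2}g(\operatorname{Im}h)^{1/2}\big\|\le1.\tag{A.1}$$

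The inequality holds because the matrix $T$ inside the norm satisfies $T^*T=\operatorname{Im}T$.

**Domination.** For $Y\succeq0$, write $B\lhd Y$ if $\left(\begin{smallmatrix}Y&B\\B^*&Y\end{smallmatrix}\right)\succeq0$. Equivalently, $B=Y^{1/2}TY^{1/2}$ with $\|T\|\le1$. This relation is preserved by sums, by completely positive maps applied to both sides, and by enlarging $Y$. Moreover,

$$B\lhd Y,\quad T_1YT_1^*\preceq Y',\quad T_2^*YT_2\preceq Y'\quad\Longrightarrow\quad T_1BT_2\lhd Y'.\tag{A.2}$$

For $Y\succ0$ we use the dual pair of norms

$$|B|_Y=\|Y^{-1/2}BY^{-1/2}\|,\qquad|\Delta|_Y^*=\|Y^{1/2}\Delta Y^{1/2}\|_1=\sup_{B\lhd Y}|\operatorname{tr}(B\Delta)|.$$

The second norm increases with $Y$.

**Angles.** An invertible matrix $h$ with $\operatorname{Im}h\succeq0$ has its eigenvalues in the closed upper half-plane. Let $\operatorname{ang}(h)$ be the sum of their arguments, each taken in $[0,\pi]$. This is a continuous branch of $\operatorname{Im}\log\det h$. It is invariant under congruence, because the invertible matrices form a connected group.

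For self-adjoint $H$ in either model and $Y\succ0$ in $\mathbb M_k$, put

$$H_Y=Y^{-1/2}HY^{-1/2},\qquad v(H,Y)=\operatorname{Tr}\operatorname{arccot}(-H_Y),$$

where $\operatorname{arccot}$ takes values in $(0,\pi)$. For matrices, $v(H,Y)=\operatorname{ang}(\mathrm iY-H)$.

### A.2 Reduction to one spectral parameter

**Lemma A.1 (Choice of the spectral parameter).** *Suppose that $L^{\rm fr}$ has trivial kernel and $0<\rho<p-1$. Then there is a deterministic $Y\succ0$ such that*

$$\operatorname{Im}M(\mathrm iY)\succeq\rho Y^{-1},\qquad\operatorname{tr}\big(Y\operatorname{Im}M(\mathrm iY)\big)=k\rho+1.$$

*Proof.* Let $f(Y)=\operatorname{Tr}\log|L^{\rm fr}-\mathrm iY|$. On boundedly invertible elements, $x\mapsto\operatorname{Tr}\log|x|$ turns products into sums and has differential $\operatorname{Re}\operatorname{Tr}(x^{-1}dx)$ (Fuglede and Kadison, 1952). Hence $\nabla f(Y)=\operatorname{Im}M(\mathrm iY)\succ0$, so $f$ is increasing. Also,

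$$f(Y)=p\log\det Y+\tfrac12\operatorname{Tr}\log\big(1+(L^{\rm fr}_Y)^2\big)\ge p\log\det Y.$$

For $\varepsilon>0$ and $Y'\succ0$, consider

$$\Psi(\varepsilon,Y')=f(\varepsilon I+Y')-\rho\log\det Y'-\log\varepsilon.$$

We show that $\Psi$ attains its minimum. Both $f(\varepsilon I)$ and $p\log\det Y'$ are lower bounds for $f(\varepsilon I+Y')$. Averaging them with weights $1-\rho/p$ and $\rho/p$ gives

$$\Psi(\varepsilon,Y')\ge(1-\rho/p)f(\varepsilon I)-\log\varepsilon.$$

As $\varepsilon\to0$, we have $f(\varepsilon I)=\frac12\operatorname{Tr}\log((L^{\rm fr})^2+\varepsilon^2)=o(|\log\varepsilon|)$, by dominated convergence and the triviality of the kernel. As $\varepsilon\to\infty$, the lower bound is at least $(k(p-\rho)-1)\log\varepsilon$. Thus $\Psi\to\infty$ in both limits, uniformly in $Y'$.

Next, let $y_l$ be the eigenvalues of $Y'$. Then

$$\Psi\ge\sum_l\big(p\log(\varepsilon+y_l)-\rho\log y_l\big)-\log\varepsilon.$$

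For $\varepsilon$ in a compact subset of $(0,\infty)$, this tends to infinity when any $y_l$ tends to $0$ or $\infty$.

A minimizer therefore exists. With $Y=\varepsilon I+Y'$, the first-order conditions are $\operatorname{Im}M(\mathrm iY)=\rho Y'^{-1}$ and $\varepsilon\operatorname{tr}\operatorname{Im}M(\mathrm iY)=1$. Both claims follow. □

**Proposition A.2 (Local law at the chosen parameter).** *There is a constant $C_0$ such that the following holds with*

$$\Lambda=C_0\log^2p,\qquad\rho=40k\Lambda\log p.$$

*Let $Y\succ0$ be deterministic with $\operatorname{Im}M(\mathrm iY)\succeq\rho Y^{-1}$. Then, with probability at least $1-p^{-D}$,*

$$|G(\mathrm iY)-M(\mathrm iY)|_Y^*\le\Lambda,\qquad|v(L,Y)-v(L^{\rm fr},Y)|\le C\Lambda.$$

*Proof of the theorems, given Proposition A.2.* We may assume $p>\rho+1$, since otherwise the trivial bound $d\le kp$ suffices. For real $x$,

$$\Big|\pi\mathbf 1_{x>0}-\operatorname{arccot}(-x)-\frac x{1+x^2}\Big|\le\frac{\pi/2}{1+x^2}.$$

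Indeed, write $|x|=\cot\alpha$ with $\alpha\in(0,\pi/2]$. The left side is $\alpha-\sin\alpha\cos\alpha$, and its ratio to $\sin^2\alpha$ increases to $\pi/2$.

Apply this inequality to $L_Y$ and use Sylvester's law. This gives

$$\big|\pi N_+(L)-v(L,Y)-\operatorname{Re}\operatorname{tr}(YG(\mathrm iY))\big|\le\tfrac\pi2\operatorname{Im}\operatorname{tr}(YG(\mathrm iY)).$$

The same inequality holds for $L^{\rm fr}$ and $M$.

If $L^{\rm fr}$ has trivial kernel, take $Y$ from Lemma A.1. Proposition A.2 then gives, with probability at least $1-p^{-D}$,

$$|N_+(L)-N_+(L^{\rm fr})|\le C(\rho+\Lambda)\le C\log^3p.\tag{A.3}$$

In general, apply this to $L-\varepsilon$ along a sequence $\varepsilon\downarrow0$ that avoids the atoms of $L^{\rm fr}$. Both counts converge, so Fatou's lemma gives (A.3) for $L$.

Finally, apply (A.3) to $\pm(L-E)$ at the $kp-1$ quantiles of $L^{\rm fr}$. A union bound, with a larger $D$, proves the bound on $d(L,L^{\rm fr})$. □

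The rest of the appendix proves Proposition A.2.

### A.3 Revealing the data one step at a time

We construct Hermitian matrices $L_0,\dots,L_n=L$. Let $\mathcal F_i$ be generated by the data revealed in the first $i$ steps. Each step has the following ingredients, whose dependence on $i$ we suppress:

- deterministic $k\times r$ matrices $V_\gamma$, with $r\le k$;
- a deterministic Hermitian $b\in\mathbb M_r$ and a number $\theta\in\{0,1\}$;
- fresh random vectors $z_\gamma$ and a fresh centered Hermitian $\zeta\in\mathbb M_r$.

**Case S.** Discard the samples with $K_j=0$. Start from $L_0=A$ and add one term $K\otimes zz^*$ per step. Write $K=VbV^*$, where $V$ has full column rank and $b$ is diagonal with entries $\pm1$. There is a single index $\gamma$, and $\theta=0$, $\zeta=0$. Put $c_i=\operatorname{ang}(b)$.

**Case W.** Let $n=p$. Let $L_i$ be the compression of $L$ to the first $i$ coordinates of $\mathbb C^p$, so that $L_0$ is empty. At step $i$, let $z_\gamma$ be the part of column $i$ of $X_\gamma$ above the diagonal. Put $V_\gamma=K_\gamma$, $b=-A$, $\theta=1$, $\zeta=-\sum_\gamma(X_\gamma)_{ii}K_\gamma$ and $c_i=0$.

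In both cases the stacked vector $(z_\gamma)_\gamma$ is independent of $\mathcal F_{i-1}$ and satisfies (2.1) with constant at most $\kappa+2$. Define

$$\mathbf V=\sum_\gamma V_\gamma\otimes z_\gamma,\qquad\Phi[B]=\sum_\gamma V_\gamma^*BV_\gamma,\qquad\Phi^*[B]=\sum_\gamma V_\gamma BV_\gamma^*.$$

Let $\mathbf G_i(Z)=(L_i-Z)^{-1}$, let $G_i(Z)\in\mathbb M_k$ be its partial trace, and let $v_i(Z)=\operatorname{ang}(Z-L_i)$. Put

$$h(Z)=b+\zeta+\theta Z+\mathbf V^*\mathbf G_{i-1}(Z)\mathbf V,\qquad\bar h(Z)=\mathbb E[h(Z)\mid\mathcal F_{i-1}]=b+\theta Z+\Phi[G_{i-1}(Z)].$$

By the Schur complement formula, $\det(Z-L_i)=e^{-\mathrm ic_i}\det(Z-L_{i-1})\det h(Z)$. In particular, $h(Z)$ is invertible. Writing $h'[B]$ for its derivative in the direction $B$, we obtain

$$v_i(Z)-v_{i-1}(Z)=\operatorname{ang}(h(Z))-c_i,\qquad\operatorname{tr}\big(B(G_i(Z)-G_{i-1}(Z))\big)=-\operatorname{tr}(h^{-1}h'[B]).\tag{A.4}$$

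The first identity holds modulo $2\pi$ and in the limit $Z=\mathrm iyI$, $y\to\infty$. It therefore holds on $\mathbb H_k$ by continuity. The second is the logarithmic derivative of the determinant identity.

If $B\lhd\operatorname{Im}Z$, then $\mathbf G_{i-1}B\mathbf G_{i-1}\lhd\operatorname{Im}\mathbf G_{i-1}$ by (A.1) and (A.2). Consequently, using (A.1) again,

$$h'[B]\lhd\operatorname{Im}h,\qquad\bar h'[B]\lhd\operatorname{Im}\bar h,\qquad|\operatorname{tr}(h^{-1}h'[B])|\le k,\qquad|\operatorname{tr}(\bar h^{-1}\bar h'[B])|\le k.\tag{A.5}$$

**The deterministic path.** Fix $Z=\mathrm iY$ and $M=M(Z)$.

- In Case S, set $M_i=M$ and $m_i=-(b+V^*MV)^{-1}$.
- In Case W, set $m_i=M/p$ and $M_i=iM/p$.

In both cases put $\Gamma_i=\Phi^*[m_i]$, $Z_n=Z$ and $Z_{i-1}=Z_i+\Gamma_i$.

In Case S we have $K(I+MK)^{-1}=-Vm_iV^*$. The Dyson equations, namely (2.2) with $\Sigma_j=I$ and (4.1), therefore give $M=\operatorname{Tr}_p(A-Z_0)^{-1}$ in both cases, and

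$$h_i^\circ:=b+\theta Z_i+\Phi[M_i]=-m_i^{-1},\qquad M_i=M_{i-1}+\theta m_i,\qquad M_0=G_0(Z_0).\tag{A.6}$$

Define

$$Y_i=\operatorname{Im}Z_i,\qquad P_i=\operatorname{Im}\Gamma_i=Y_{i-1}-Y_i\succeq0,\qquad U_i=\operatorname{Im}h_i^\circ\succ0,\qquad a_i=\operatorname{tr}(Y_i^{-1}P_i).$$

Then $U_i=\theta Y_i+\Phi[\operatorname{Im}M_i]=\theta Y+\Phi[\operatorname{Im}M]$. Since $Y_i\succeq Y$, the hypothesis of Proposition A.2 gives

$$\Phi[Y_i^{-1}]\preceq U_i/\rho,\qquad\theta Y_i\preceq U_i,\qquad\Phi[\operatorname{Im}M_{i-1}]\preceq U_i.\tag{A.7}$$

By (A.1), $\operatorname{Im}m_i\preceq U_i^{-1}$. Hence $a_i=\operatorname{tr}(\Phi[Y_i^{-1}]\operatorname{Im}m_i)\le k/\rho\le1/2$, for $C_0$ large. Applying (A.1) to $(A-Z_0)^{-1}$ also gives

$$\operatorname{tr}(Y^{-1}Y_0)\le\rho^{-1}\operatorname{tr}(Y_0\operatorname{Im}M)\le kp/\rho\le p.$$

Since $\log\det Y_{i-1}-\log\det Y_i\ge\log(1+a_i)\ge a_i/2$, we conclude that

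$$\sum_{i=1}^na_i\le2k\log p.\tag{A.8}$$

This bound involves neither the norms of the coefficients nor the number of steps.

Finally, set

$$d_i=\operatorname{ang}(h_i^\circ)-c_i+\operatorname{Im}\operatorname{tr}(M_i\Gamma_i),\qquad v^\circ=v_0(Z_0)+\sum_id_i.$$

**Lemma A.3.** $|v^\circ-v(L^{\rm fr},Y)|\le k/2$.

*Proof.* Let $Z=\mathrm isY$ vary over $s\ge1$, together with the path defined from it. Direct differentiation gives $dv(L^{\rm fr},sY)=-\operatorname{Im}\operatorname{tr}(M\,dZ)$. Also, $v(L^{\rm fr},sY)\to kp\pi/2$ as $s\to\infty$.

In Case S,

$$dv^\circ=\operatorname{Im}\Big[-\operatorname{tr}(M\,dZ_0)+\sum_i\big(-\operatorname{tr}(\Gamma_i\,dM)+\operatorname{tr}(\Gamma_i\,dM)+\operatorname{tr}(M\,d\Gamma_i)\big)\Big]=-\operatorname{Im}\operatorname{tr}(M\,dZ).$$

As $s\to\infty$, we have $M\to0$, $h_i^\circ\to b$ and $Z_0=\mathrm isY+O(1)$. Hence $v^\circ\to kp\pi/2$, and the two functions coincide.

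In Case W, write $m=M/p$ and $h^\circ=Z-A+p\Phi[m]$. Since $\Phi=\Phi^*$, the function

$$p\operatorname{ang}(h^\circ)+\frac{p^2}2\operatorname{Im}\operatorname{tr}(m\Phi[m])$$

has differential $-\operatorname{Im}\operatorname{tr}(M\,dZ)$ and limit $kp\pi/2$. It therefore equals $v(L^{\rm fr},sY)$. It differs from $v^\circ$ by $\frac p2\operatorname{Im}\operatorname{tr}(m\Phi[m])$. With $U=\operatorname{Im}h^\circ\succeq p\Phi[\operatorname{Im}m]$, we have

$$|\operatorname{tr}(m\Phi[m])|\le\sum_\gamma\|U^{-1/2}K_\gamma mU^{1/2}\|_2^2=\operatorname{tr}(U^{-1}\Phi[\operatorname{Im}m])\le k/p.\qquad\square$$

### A.4 The estimate for one step

Put $\Delta_i=G_i(Z_i)-M_i$, so that $\Delta_0=0$. Put $\delta=2\Lambda/\rho$, which is at most $1/4$. We take $C_0$ large enough that $\Lambda\ge9k$.

**Lemma A.4.** *On the event $|\Delta_{i-1}|^*_{Y_{i-1}}\le\Lambda$, there are a linear map $\mathcal S_i$ on $\mathbb M_k$, a matrix $\xi_i$ and a real number $\chi_i$, all $\mathcal F_i$-measurable, such that*

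$$\operatorname{tr}(B\Delta_i)=\operatorname{tr}\big((B+\mathcal S_i[B])\Delta_{i-1}\big)+\operatorname{tr}(B\xi_i)\quad\text{for all }B,\tag{A.9}$$

$$v_i(Z_i)-v_{i-1}(Z_{i-1})=d_i+\chi_i+O\big(a_i(1+\Lambda^2/\rho)\big).\tag{A.10}$$

*They have the following properties.*

*(a) If $B\lhd Y_i$, then $\mathcal S_i[B]\lhd(1+5\delta)P_i$.*

*(b) Let $x=\chi_i$, or let $x=\operatorname{tr}(B\xi_i)$ for a deterministic $B\lhd Y_i$. Then*

$$|x|\le C,\qquad|\mathbb E[x\mid\mathcal F_{i-1}]|\le Ca_i,\qquad\mathbb E[|x|^2\mid\mathcal F_{i-1}]\le Ca_i.$$

*The constants depend only on $k$ and $\kappa$, and not on $C_0$.*

*Proof.* We drop the index $i$ from $m_i$, $U_i$, $\Gamma_i$, $h_i^\circ$ and $a_i$. Normalize by setting

$$\hat V_\gamma=Y_i^{-1/2}V_\gamma U^{-1/2},\qquad\hat m=U^{1/2}mU^{1/2},\qquad\hat\Gamma=Y_i^{-1/2}\Gamma Y_i^{-1/2}=\sum_\gamma\hat V_\gamma\hat m\hat V_\gamma^*.$$

By (A.1), $\|\hat m\|\le1$ and $\hat m\hat m^*=\hat m^*\hat m=\operatorname{Im}\hat m$. Together with (A.7), this gives

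$$\sum_\gamma\hat V_\gamma^*\hat V_\gamma\preceq\frac I\rho,\qquad\sum_\gamma\|\hat m\hat V_\gamma^*\|_2^2=\sum_\gamma\|\hat V_\gamma\hat m\|_2^2=a,\qquad\|\hat\Gamma\|\le\frac k\rho\le1.\tag{A.11}$$

*Step 1: moving the spectral parameter.* For $s\in[0,1]$, let

$$\mathbf R_s=Y_i^{1/2}\,\mathbf G_{i-1}(Z_i+s\Gamma)\,Y_i^{1/2}.$$

By (A.1), both $\mathbf R_s^*\mathbf R_s$ and $\mathbf R_s\mathbf R_s^*$ are at most $\operatorname{Im}\mathbf R_s$, and $\|\mathbf R_s\|\le1$. At $s=1$, the assumed bound on $\Delta_{i-1}$ and (A.7) give

$$\sum_\gamma\|\mathbf R_1\hat V_\gamma\|_2^2\le\operatorname{tr}\big(U^{-1}\Phi[\operatorname{Im}M_{i-1}+\operatorname{Im}\Delta_{i-1}]\big)\le k+k\Lambda/\rho\le2k.$$

The resolvent identity reads $\mathbf R_s=(I-(1-s)\mathbf R_s\hat\Gamma)\mathbf R_1$, and the first factor has norm at most $2$. The same argument applies with left and right exchanged. Hence, for all $s$,

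$$\sum_\gamma\|\mathbf R_s\hat V_\gamma\|_2^2\le8k,\qquad\sum_\gamma\|\hat V_\gamma^*\mathbf R_s\|_2^2\le8k.\tag{A.12}$$

By Cauchy–Schwarz, (A.11) and (A.12),

$$\|\mathbf R_s\hat\Gamma\mathbf R_s\|_1\le8k,\qquad\|\mathbf R_s\hat\Gamma\|_2^2\le8ka,\qquad\|\hat\Gamma\mathbf R_s\|_2^2\le8ka.$$

Now $\partial_s\mathbf R_s=\mathbf R_s\hat\Gamma\mathbf R_s$. The second derivative $2\mathbf R_s\hat\Gamma\mathbf R_s\hat\Gamma\mathbf R_s$ has trace norm at most $16ka$. The second derivative of $v_{i-1}(Z_i+s\Gamma)$ is $-\operatorname{Im}\operatorname{Tr}[(\mathbf R_s\hat\Gamma)^2]$, whose modulus is at most $8ka$.

Write $\mathbf G=\mathbf G_{i-1}(Z_i)$ and $\widetilde G=G_{i-1}(Z_i)$. For $B\lhd Y_i$, Taylor's formula gives

$$\operatorname{tr}(BG_{i-1}(Z_{i-1}))=\operatorname{tr}(B\widetilde G)+\operatorname{Tr}(B\mathbf G\Gamma\mathbf G)+O(a),\tag{A.13}$$

$$v_{i-1}(Z_{i-1})=v_{i-1}(Z_i)-\operatorname{Im}\operatorname{tr}(\widetilde G\Gamma)+O(a).\tag{A.14}$$

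Put $\widetilde\Delta=\widetilde G-M_i$. By (A.7), $\theta|m|^*_{Y_i}\le k$. Combining this with the bound on the first derivative gives

$$|\widetilde\Delta-\Delta_{i-1}|^*_{Y_i}\le9k,\qquad|\widetilde\Delta|^*_{Y_i}\le2\Lambda.\tag{A.15}$$

*Step 2: propagating the old error.* From now on, $h$ and $\bar h$ are evaluated at $Z_i$. By (A.6), $\bar h=h^\circ+\Phi[\widetilde\Delta]$. The matrix $\Pi=U^{-1/2}\Phi[\widetilde\Delta]U^{-1/2}$ satisfies, by (A.11) and (A.15),

$$\|\Pi\|\le\delta,\qquad\|\hat m\Pi\|_2^2\le4ka\Lambda^2/\rho.\tag{A.16}$$

Let $g=-\bar h^{-1}$ and $\hat g=U^{1/2}gU^{1/2}=(I-\hat m\Pi)^{-1}\hat m$. Since $\operatorname{Im}\bar h\preceq(1+\delta)U$, we have

$$m(\operatorname{Im}\bar h)m^*\preceq(1+\delta)\operatorname{Im}m,\qquad g^*(\operatorname{Im}\bar h)g\preceq\frac{1+\delta}{(1-\delta)^2}\operatorname{Im}m\preceq(1+5\delta)\operatorname{Im}m.$$

Define

$$\mathcal S_i[B]=\Phi^*\big[m\,\bar h'[B]\,g\big].$$

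Property (a) follows from (A.5), (A.2) and $\Phi^*[\operatorname{Im}m]=P_i$.

Since $P_i\preceq aY_i$, property (a) implies $|\mathcal S_i[B]|_{Y_i}\le3a$ for $B\lhd Y_i$. Using $g-m=g\Phi[\widetilde\Delta]m$ and (A.15), we obtain

$$\operatorname{tr}\big((g-m)\bar h'[B]\big)=\operatorname{tr}(\mathcal S_i[B]\widetilde\Delta)=\operatorname{tr}(\mathcal S_i[B]\Delta_{i-1})+O(a).\tag{A.17}$$

*Step 3: the new error.* Fix a deterministic $B\lhd Y_i$ and define

$$x_B=\operatorname{tr}(\bar h^{-1}\bar h'[B])-\operatorname{tr}(h^{-1}h'[B]),\qquad\chi_i=\operatorname{ang}(h)-\operatorname{ang}(\bar h).$$

Always $|x_B|\le2k$, by (A.5), and $|\chi_i|\le\pi k$. The matrices

$$\Xi=U^{-1/2}(h-\bar h)U^{-1/2},\qquad\Xi'=U^{-1/2}(h'[B]-\bar h'[B])U^{-1/2}$$

have conditional mean zero. Apart from the contribution of $\zeta$, the matrices $\hat m\Xi$ and $\hat m\Xi'$ are the centered versions of

$$\sum_{\gamma,\gamma'}(\hat m\hat V_\gamma^*\otimes z_\gamma^*)\,\mathbf T\,(\hat V_{\gamma'}\otimes z_{\gamma'}),$$

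with $\mathbf T=\mathbf R_0$ and $\mathbf T=\mathbf R_0Y_i^{-1/2}BY_i^{-1/2}\mathbf R_0$, respectively. Each entry is a quadratic form in the stacked vector. By (2.1), (A.11) and (A.12), the conditional variances of the entries sum to at most

$$(\kappa+2)\sum_{\gamma,\gamma'}\|\hat m\hat V_\gamma^*\mathbf T\hat V_{\gamma'}\|_2^2\le(\kappa+2)\sum_\gamma\|\hat m\hat V_\gamma^*\|^2\sum_{\gamma'}\|\mathbf R_0\hat V_{\gamma'}\|_2^2\le Ca.$$

In Case W, the contribution of $\zeta$ has second moment at most $\kappa\sum_\gamma\|\hat m\hat V_\gamma^*Y_i^{1/2}U^{-1/2}\|_2^2$. This is at most $\kappa a$, because $Y_i\preceq U$. Since $\|(I-\hat m\Pi)^{-1}\|\le4/3$, it follows that

$$\omega:=\|\hat g\Xi\|_2+\|\hat g\Xi'\|_2\quad\text{satisfies}\quad\mathbb E[\omega^2\mid\mathcal F_{i-1}]\le Ca.$$

Let $T=\hat g\,U^{-1/2}\bar h'[B]U^{-1/2}$. This matrix is $\mathcal F_{i-1}$-measurable and has norm at most $2$. When $\omega\le1/2$,

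$$x_B=\operatorname{tr}\big[(I-\hat g\Xi)^{-1}(T+\hat g\Xi')\big]-\operatorname{tr}T=\operatorname{tr}(\hat g\Xi')+\operatorname{tr}(\hat g\Xi T)+O(\omega^2),$$

$$\chi_i=\operatorname{Im}\operatorname{tr}\log(I-\hat g\Xi)=-\operatorname{Im}\operatorname{tr}(\hat g\Xi)+O(\omega^2).$$

The branch in the second line is the principal one, as is seen by following the segment from $\bar h$ to $h$.

When $\omega>1/2$, the final expansions in both lines remain valid, because the left sides are bounded and the linear terms are $O(\omega)$. For the same reason, $|x_B|+|\chi_i|\le C\omega$ in all cases. The linear terms have conditional mean zero. Hence $x_B$ and $\chi_i$ satisfy the three bounds in (b).

*Step 4: assembling the terms.* By (A.4),

$$\operatorname{tr}(BG_i(Z_i))=\operatorname{tr}(B\widetilde G)+\operatorname{tr}(g\bar h'[B])+x_B.$$

By cyclicity of the trace, $\operatorname{Tr}(B\mathbf G\Gamma\mathbf G)=\operatorname{tr}(m\bar h'[B])-\theta\operatorname{tr}(mB)$. Subtract (A.13) and use $M_i-M_{i-1}=\theta m$. This gives

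$$\operatorname{tr}\big(B(\Delta_i-\Delta_{i-1})\big)=\operatorname{tr}\big((g-m)\bar h'[B]\big)+x_B+O(a).$$

Define $\xi_i$ by (A.9). By (A.17), $\operatorname{tr}(B\xi_i)=x_B+O(a)$, which proves (b).

Finally, (A.16) gives

$$\operatorname{ang}(\bar h)-\operatorname{ang}(h^\circ)=\operatorname{Im}\operatorname{tr}\log(I-\hat m\Pi)=-\operatorname{Im}\operatorname{tr}(\widetilde\Delta\Gamma)+O(a\Lambda^2/\rho).$$

Combining this with (A.4), (A.14) and $\widetilde G-\widetilde\Delta=M_i$ proves (A.10). □

### A.5 Proof of Proposition A.2

Let $\sigma$ be the first $i$ with $|\Delta_i|^*_{Y_i}>\Lambda$, and let $\sigma=\infty$ if there is none. The event $\{\sigma\ge i\}$ belongs to $\mathcal F_{i-1}$, and Lemma A.4 applies on it. Set $\xi_i=0$ and $\chi_i=0$ for $i>\sigma$.

**Martingale bounds.** By (A.8) and $a_i\le1/2$, we can split $\{1,\dots,n\}$ into at most $4k\log p+1$ deterministic intervals $\mathcal I$, each with $\sum_{i\in\mathcal I}a_i\le1$. Let $Y_{\mathcal I}$ be the value of $Y_i$ at the last index of $\mathcal I$. Since $Y_{i-1}\preceq(1+a_i)Y_i$,

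$$Y_{\mathcal I}\preceq Y_i\preceq eY_{\mathcal I}\qquad(i\in\mathcal I).\tag{A.18}$$

If real variables $x_i$ satisfy the bounds of Lemma A.4(b), then $\mathbb E[e^{\pm x_i}\mid\mathcal F_{i-1}]\le e^{Ca_i}$. By the maximal inequality for nonnegative supermartingales, the probability that some partial sum over a given interval exceeds $C\sum a_i+u$ in modulus is at most $2e^{-u}$.

Apply this on each $\mathcal I$ to the real and imaginary parts of $\operatorname{tr}(B\xi_i)$, for the $k^2$ matrices $B=Y_{\mathcal I}^{1/2}e_\alpha e_\beta^*Y_{\mathcal I}^{1/2}$. Apply it also to $\chi_i$ on $\{1,\dots,n\}$. Take $u$ to be a large multiple of $\log p$. With probability at least $1-p^{-D}$,

$$\max_{\mathcal I}\max_{i\in\mathcal I}\Big|\sum_{l\in\mathcal I,\,l\le i}\xi_l\Big|^*_{Y_{\mathcal I}}\le C\log p,\qquad\Big|\sum_{i=1}^n\chi_i\Big|\le C\log p.\tag{A.19}$$

Here $C$ does not depend on $C_0$. The remaining argument is deterministic on this event.

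**The resolvent.** Let $n'=\min(\sigma,n)$ and take any $B_{n'}\lhd Y_{n'}$. Define backwards $B_{i-1}=B_i+\mathcal S_i[B_i]$. By Lemma A.4(a), $B\lhd Y_i$ implies

$$B+\mathcal S_i[B]\lhd Y_i+(1+5\delta)P_i=Y_{i-1}+5\delta P_i\preceq(1+5\delta a_i)Y_{i-1}.$$

This inequality takes the place of a stability assumption. By (A.8) and $\delta=1/(20k\log p)$, it gives, for all $i\le n'$,

$$|B_i|_{Y_i}\le\exp\Big(5\delta\sum_la_l\Big)\le2,\qquad|B_{i-1}-B_i|_{Y_i}\le6a_i.$$

Iterating (A.9) and using $\Delta_0=0$, we obtain

$$\operatorname{tr}(B_{n'}\Delta_{n'})=\sum_{i\le n'}\operatorname{tr}(B_i\xi_i).$$

The $B_i$ are not adapted, but we only need their bounded variation. By (A.18), on each $\mathcal I$ both their size and their total variation in the norm $|\cdot|_{Y_{\mathcal I}}$ are at most $6e$. Summation by parts and (A.19) bound the contribution of each interval by $C\log p$. Summing over the intervals and taking the supremum over $B_{n'}$ yields

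$$|\Delta_{n'}|^*_{Y_{n'}}\le C_1\log^2p,$$

where $C_1$ does not depend on $C_0$. Choose $C_0\ge C_1$. Then $\sigma\le n$ is impossible, so $n'=n$. Since $\Delta_n=G(\mathrm iY)-M(\mathrm iY)$, the first claim follows.

**The angle.** Since $\sigma>n$, we may sum (A.10) over all steps. By (A.8) and (A.19),

$$|v(L,Y)-v^\circ|\le C(1+\Lambda^2/\rho)\log p\le C\Lambda.$$

Lemma A.3 gives the second claim. This proves Proposition A.2, and with it Theorem 3.1 and Theorem 4.1(i). □
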